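# Learning the Gate: Global Convergence of Gated Linear Attention from Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated linear attention (GLA) suits in-context regression with a drifting target because its gate discounts old examples. The known convergence theorem for this setting, due to Qin, Jiang and Zhu, keeps the gate fixed and starts the weights on a set of measure zero. We remove both restrictions. The weights and the gate are trained together by gradient flow, from independent Gaussian weights of scale $\sigma$ and an arbitrary gate. If the autoregressive drift preserves variance, or if the prompt is long enough, the flow converges exponentially fast to a global minimum over weights and gate. It fails with probability $O(\sigma^{\kappa-1})$, where $\kappa=\|\Lambda^2\|_F/\|\Lambda^2\|$ and $\Lambda$ is the input covariance. This exponent cannot be improved. The main ingredient is that the optimal error has exactly one critical point as a function of the gate, whatever the spectrum of $\Lambda$. The learned gate is always strictly smaller than the autoregressive coefficient.

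## 1 Introduction

A transformer that performs in-context learning (ICL) infers a prediction rule from the examples in its prompt. Linear regression is the standard test bed for this ability (Garg et al., 2022). In that setting, gradient flow trains one layer of linear attention to a global minimum from a suitable initialization (Zhang et al., 2024).

When the regression vector changes along the prompt, recent examples should count more than old ones. GLA (Yang et al., 2024) provides this through a forgetting factor $\lambda$. Qin, Jiang and Zhu (2026) studied one GLA layer under first-order autoregressive drift with coefficient $\gamma$. Their Theorem 1 shows that gradient flow reaches a global minimum over the weights.

That theorem leaves two questions open. First, its initialization is block diagonal and exactly balanced. Gaussian initialization is treated only by experiment, and its analysis is listed as future work. Second, $\lambda$ is fixed in advance, so the theorem does not show that the recency bias can be learned. The dependence of the error on $\lambda$ is analyzed only under approximations, for isotropic inputs in high dimension.

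**Contribution: We prove that gradient flow from Gaussian initialization learns both the optimal weights and the optimal gate.** Theorem 1 gives the convergence result. Theorem 2 shows that the error is unimodal in the gate under our hypothesis, and that this can fail without it. Theorem 3 shows that the failure probability in Theorem 1 has the right order.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The matrix $\Lambda\succ0$ has eigenvalues $\nu_1,\dots,\nu_d$ and trace $\tau$. We set $a_j=1+\tau/\nu_j$. Throughout, $d\ge2$.

### 1.1 Related Works

For stationary regression, Ahn et al. (2023) and Mahankali et al. (2024) identified global minimizers of one-layer linear attention. We use their idea of splitting the prediction according to a sign symmetry. Zhang et al. (2024) proved convergence from the structured initialization later adopted by Qin et al. (2026), and left other random initializations open. Lu et al. (2024) derived the gradient flow for all parameters and studied its invariants and saddles in two special instances.

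For gated models, Li et al. (2025) relate GLA to weighted preconditioned gradient descent. They prove that the optimal free sample weights are unique under a condition on spectral spreads. Our weights are restricted to the curve $(\lambda^k)_k$, we impose no condition on the spectrum, and we follow the training dynamics. Tong et al. (2026) train a scalar gate and a readout for classification, with the key, query and value matrices fixed to the identity. The tuning of forgetting factors is also a classical topic in adaptive filtering (Sayed, 2011).

Two further ideas are borrowed. The conservation of layer imbalance is from Du et al. (2018). The escape from a small initialization along the top eigenvector is familiar from matrix factorization (Li et al., 2021), and we quantify it with cone estimates of the kind used for invariant manifolds.

## 2 In-context Learning of Time-varying Functions with a Trainable Gate

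We use the data model of Qin et al. (2026):
$$
y_i=\langle w_i,x_i\rangle,\qquad w_i=\gamma w_{i-1}+e_i,\qquad i=1,\dots,n+1 .
$$
The vectors $x_i\sim\mathcal N(0,\Lambda)$, $w_0\sim\mathcal N(0,\sigma_w^2I)$ and $e_i\sim\mathcal N(0,\sigma_e^2I)$ are independent. Unless stated otherwise, $n\ge2$, $0<\gamma<1$ and $\sigma_e>0$. The tokens are $z_i=(x_i,y_i)$ for $i\le n$, and $z_{n+1}=(x_{n+1},0)$.

**Gated Linear Attention.** The prediction of one GLA layer is
$$
\hat y=b^\top\Big(\sum_{i=1}^{n+1}\lambda^{n+1-i}z_iz_i^\top\Big)Bx_{n+1},\qquad
b=\begin{bmatrix}u\\ s\end{bmatrix},\qquad B=\begin{bmatrix}U\\ v^\top\end{bmatrix}.
$$
Here $b^\top$ is the last row of the value matrix $W_V$, and $B$ consists of the first $d$ columns of the key–query matrix $W_{KQ}$. Thus $s\in\mathbb R$, $u,v\in\mathbb R^d$ and $U\in\mathbb R^{d\times d}$. The other entries do not affect $\hat y$ and do not move during training. We write $\theta=(\xi,\zeta)$ with $\xi=(s,U)$ and $\zeta=(u,v)$.

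The gate is $\lambda=\varphi(\beta)$ with $\beta\in\mathbb R$ trainable. The link $\varphi$ is any real-analytic map of $\mathbb R$ onto $(0,1)$ with $\varphi'>0$, such as the logistic function. Replacing $\varphi(\beta)$ by $\varphi(c\beta)$ gives the gate its own learning rate.

## 3 Theoretical Analysis of Jointly Trained GLA

We study the population loss and its gradient flow,
$$
L(\theta,\beta)=\tfrac12\mathbb E(\hat y-y_{n+1})^2,\qquad (\dot\theta,\dot\beta)=-\nabla L(\theta,\beta).\tag{1}
$$
Define $K_{ij}$ by $\mathbb E[w_iw_j^\top]=K_{ij}I$. With sums over $1\le i,j\le n$, set
$$
D_1=\sum_i\lambda^{n+1-i}K_{i,n+1},\qquad D_2=\sum_i\lambda^{2(n+1-i)}K_{ii},\qquad D_3=\sum_{i\ne j}\lambda^{2n+2-i-j}K_{ij},
$$
and $D_4=K_{n+1,n+1}$. Let
$$
\tilde\Lambda=D_2(2\Lambda+\tau I)+D_3\Lambda,\qquad
\mathcal E(\lambda)=D_4\tau-D_1^2\operatorname{tr}(\Lambda^2\tilde\Lambda^{-1}).
$$
By Lemma 1, $\mathcal E(\lambda)$ is the least mean squared error attainable with gate $\lambda$. The zero predictor has loss $L_0=D_4\tau/2$. The target set is
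$$
\mathcal S=\{(\theta,\beta):\ u=v=0,\ \ sU=D_1\tilde\Lambda^{-1},\ \ \mathcal E'(\lambda)=0\}.
$$
Let $\mathcal B$ be the interior of the set of initial points from which (1) converges to a point of $\mathcal S$.

**Assumption 1 (Drift).** One of the following holds.

- (a) The drift preserves variance: $\sigma_e^2=(1-\gamma^2)\sigma_w^2$.
- (b) $n\ge n_0$, where $n_0$ is given in Appendix C and depends only on $\gamma$ and $\sigma_w/\sigma_e$.

**Theorem 1 (Convergence of gradient flow).** *Let $\kappa=\|\Lambda^2\|_F/\|\Lambda^2\|>1$.*

1. *The open set $\mathcal B$ contains every point with $u=v=0$ and $L<L_0$.*
2. *Fix any $\beta(0)$, and draw the entries of $W_V(0)$ and $W_{KQ}(0)$ independently from $\mathcal N(0,\sigma^2)$. There is a constant $C$, independent of $\sigma$, such that*
$$
\mathbb P\big((\theta(0),\beta(0))\notin\mathcal B\big)\le C\sigma^{\kappa-1}\qquad\text{for all }\sigma>0 .
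$$
3. *From any point of $\mathcal B$, the limiting gate lies in $(0,\gamma)$ and the limiting weights are globally optimal for that gate. Under Assumption 1, the limit is a global minimum of $L$ over weights and gate together, and convergence is exponential.*
4. *Suppose instead that the gate is frozen at any $\lambda>0$, and drop the condition $\mathcal E'=0$ from $\mathcal S$. Then parts 1 and 2 hold, with exponential convergence to a global minimum over the weights. This part allows every $n\ge1$, $\gamma>0$ and $(\sigma_w,\sigma_e)\ne(0,0)$.*

The proof is in Appendix B. For isotropic inputs the failure probability is $O(\sigma^{\sqrt d-1})$. Since $\|b\|^2-\|B\|_F^2$ is conserved, the limiting scale is determined by
$$
s^2-s^{-2}D_1^2\|\tilde\Lambda^{-1}\|_F^2=\|b(0)\|^2-\|B(0)\|_F^2 .
$$

For $d\ge2$, part 4 contains Theorem 1 of Qin et al. (2026). Their initialization has $u=v=0$, $s=\sigma$ and $U=\sigma P$, with $P\succeq0$, $\|P\|_F=1$ and $\sigma^2<2D_1/(\sqrt d\,\|\tilde\Lambda\|)$. By (3) below,
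$$
L-L_0\le\sigma^2\operatorname{tr}(\Lambda^2P)\big(\tfrac12\sigma^2\|\tilde\Lambda\|-D_1\big)<0 .
$$
So these points lie in $\mathcal B$, and their zero imbalance gives the limit stated there.

**Training error.** Global optimality in part 3 rests on the shape of $\mathcal E$.

**Theorem 2 (Training error as a function of the gate).**

1. *$\mathcal E'<0$ near $0$, and $\mathcal E'>0$ on $[\gamma,1]$. In particular, the best gate strictly outperforms linear attention, which is the case $\lambda=1$.*
2. *Under Assumption 1, and for every $\Lambda\succ0$, $\mathcal E'$ has exactly one zero $\lambda^*$ in $(0,1]$, and $\mathcal E''(\lambda^*)>0$.*
3. *Without Assumption 1, $\mathcal E$ can have two local minima.*

**Corollary 1 (The learned gate).** *Let $\Lambda=I$, and let $n\to\infty$ with the other parameters fixed. Then $\lambda^*$ tends to the root $\lambda_\infty\in(0,\gamma)$ of*
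$$
\lambda+\frac1\lambda=\gamma+\frac1\gamma+\frac{1-\gamma^2}{(d+1)\gamma}.
$$
*Moreover,*
$$
\frac{\mathcal E(\lambda^*)}{dD_4}\to\frac{1-\gamma^2}{1-\gamma\lambda_\infty},\qquad \frac{\mathcal E(1)}{dD_4}\to1 .
$$

Both results are proved in Appendix C. As $\gamma\to1$ with $d$ fixed, the limiting relative error of trained GLA is asymptotic to $\sqrt{2(d+1)(1-\gamma)}$. Linear attention does no better than the zero predictor in the long-prompt limit.

**Failure probability.** The exponent in Theorem 1 is optimal for every covariance.

**Theorem 3 (Sharpness).** *For every $\Lambda\succ0$ there is $\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, $\sigma_w=1$ and $\sigma_e^2=1-\gamma^2$, and fix $n\ge2$, $\varphi$ and $\beta(0)$. Then there is $c>0$ such that, for all small $\sigma$, the flow (1) from the Gaussian initialization converges to a suboptimal point with probability at least $c\sigma^{\kappa-1}$.*

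The proof is in Appendix D.

## 4 Conclusion

One GLA layer can learn its recency bias together with its weights, from ordinary small Gaussian initialization. Our results concern population gradient flow with one scalar gate, and we have not made the constants $C$ and $n_0$ explicit. Finite samples, input-dependent gates and several layers remain to be studied.

## A Technical tools used in the proofs

The flow exists for all $t\ge0$, since by time $t$ it travels a distance of at most $\sqrt{tL(\theta(0),\beta(0))}$.

We use the theorem of Łojasiewicz (1984). Near a critical point of a real-analytic $L$ with value $L_*$, there are $c>0$ and $\vartheta\in(0,\frac12]$ such that $\|\nabla L\|\ge c|L-L_*|^{1-\vartheta}$. Consequently, a piece of trajectory in that neighborhood satisfies
$$
\text{length}\le(c\vartheta)^{-1}\times\text{decrease of }\operatorname{sgn}(L-L_*)|L-L_*|^{\vartheta},\tag{2}
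$$
and every bounded trajectory converges to a critical point.

Write $x=x_{n+1}$, and set
$$
G=\sum_{i\le n+1}\lambda^{n+1-i}x_ix_i^\top,\qquad g=\sum_{i\le n}\lambda^{n+1-i}y_ix_i,\qquad h=\sum_{i\le n}\lambda^{n+1-i}y_i^2,
$$
$$
M=sU+uv^\top,\qquad \psi=u^\top GUx+sh\,v^\top x,\qquad \|M\|_\lambda^2=\operatorname{tr}(M^\top\tilde\Lambda\Lambda M\Lambda).
$$

**Lemma 1.** *The loss satisfies*
$$
L=L_0-D_1\langle\Lambda^2,M\rangle+\tfrac12\|M\|_\lambda^2+\tfrac12\mathbb E\psi^2
=\tfrac12\mathcal E(\lambda)+\tfrac12\|M-D_1\tilde\Lambda^{-1}\|_\lambda^2+\tfrac12\mathbb E\psi^2.\tag{3}
$$
*It is even in $\xi$ and even in $\zeta$, and the flow conserves $\|b\|^2-\|B\|_F^2$. If $\psi=0$ almost surely, then $sv=0$, and $u=0$ or $U=0$.*

*Proof.* We have $\hat y=g^\top Mx+\psi$. Changing the sign of all the $w_i$ negates $g$ and $y_{n+1}$ and fixes $\psi$. Hence $\psi$ is orthogonal to $g^\top Mx-y_{n+1}$. The identity $\mathbb E(xx^\top)^2=2\Lambda^2+\tau\Lambda$ gives $\mathbb E gg^\top=\tilde\Lambda\Lambda$, and $\mathbb E gw_{n+1}^\top=D_1\Lambda$. This proves (3).

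Negating $\xi$ or $\zeta$ fixes $M$ and negates $\psi$, which proves evenness. The conservation law follows from invariance under $(b,B)\mapsto(cb,B/c)$.

Given the inputs, $h$ has positive variance. So $\psi=0$ forces $sv=0$. The terms of $\psi$ containing $x_1$ then give $(u^\top x_1)(x_1^\top Ux)\equiv0$, so $u=0$ or $U=0$. ∎

Define $X=(D_2+D_3)/D_1^2$ and $Y=D_2/D_1^2$. The eigenvalues of $\tilde\Lambda$ are $D_1^2\nu_j(X+a_jY)$, so
$$
\mathcal E=D_4\tau-\sum_j\frac{\nu_j}{X+a_jY}.\tag{4}
$$

**Lemma 2.** *As functions of $\lambda>0$, $X$ is bounded below by a positive constant, $X'>0$, and $Y'$ has the sign of $\lambda-\gamma$. There is $\lambda_-\in(0,\gamma)$ such that $X'+a_jY'<0$ on $(0,\lambda_-]$ for all $j$.*

*Proof.* Index the examples by their lag $k=n+1-i$. Put $\mu=\lambda/\gamma$ and
$$
\pi_k=\gamma^{2k}K_{n+1-k,n+1-k}=\gamma^{2n+2}\sigma_w^2+\sigma_e^2\sum_{j=k}^n\gamma^{2j}.
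$$
This sequence is positive and strictly decreasing. Since $K_{ij}=\gamma^{j-i}K_{ii}$ for $i\le j$,
$$
D_1=\sum_k\pi_k\mu^k,\qquad D_2=\sum_k\pi_k\mu^{2k},\qquad D_2+D_3=\sum_{k,l}\pi_{\max(k,l)}\mu^{k+l}.\tag{5}
$$
Let $q_k=\pi_k\mu^k/D_1$ and $\bar q_j=\sum_{k\ge j}q_k$. Then
$$
Y=\sum_k\frac{q_k^2}{\pi_k},\qquad
X=\sum_{k,l}\frac{q_kq_l}{\pi_{\min(k,l)}}=\frac1{\pi_1}+\sum_{j=2}^n\Big(\frac1{\pi_j}-\frac1{\pi_{j-1}}\Big)\bar q_j^2.\tag{6}
$$
For $2\le j\le n$ we have $\mu\,d\bar q_j/d\mu=\sum_{k\ge j>l}(k-l)q_kq_l>0$. Hence $X'>0$.

The mean $m(\mu)=\sum_kkq_k$ is strictly increasing, and $d\log Y/d\log\mu=2(m(\mu^2)-m(\mu))$. This gives the sign of $Y'$.

Both functions extend analytically to $\mu=0$. There $dX/d\mu=0$ and $dY/d\mu=-2\pi_2/\pi_1^2<0$, which gives $\lambda_-$. ∎

By evenness, the subspaces $\mathcal W_1=\{\zeta=0\}$ and $\mathcal W_2=\{\xi=0\}$ of $(\theta,\beta)$-space are invariant. Let $\mathcal W$ be either one, and let $\mathcal W^-=\mathcal W\cap\{L<L_0\}$. Sublevel sets of $L$ are not compact, because the gate can vanish while the weights diverge. The next lemma shows that trajectories in $\mathcal W^-$ do not escape in this way, and that the gate does not saturate.

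**Lemma 3.** *Every trajectory starting in $\mathcal W^-$ is bounded, and so converges to a critical point in $\mathcal W^-$.*

*Proof.* On $\mathcal W$ we have $\psi=0$ and $\|M\|_F=\|b\|\|B\|_F$. Put $P=D_1M$. In an eigenbasis of $\Lambda$,
$$
L=L_0-\langle\Lambda^2,P\rangle+\tfrac12\sum_{j,k}\nu_j^2\nu_k(X+a_jY)P_{jk}^2 .
$$
The loss stays below its initial value, which is less than $L_0$, and $X$ is bounded below. So along the trajectory
$$
0<c\le D_1\|b\|\|B\|_F\le C.\tag{7}
$$
Differentiating in $\lambda$ gives
$$
\partial_\lambda L=\frac{D_1'}{D_1}\langle b,\nabla_bL\rangle+\Omega,\qquad
\Omega=\tfrac12\sum_{j,k}\nu_j^2\nu_k(X'+a_jY')P_{jk}^2.\tag{8}
$$
Let $\Psi(\beta)$ be a primitive of $D_1/(D_1'\varphi')>0$. Then (1) and (8) give
$$
\frac{d}{dt}\Big(\tfrac12\|b\|^2-\Psi(\beta)\Big)=\frac{D_1}{D_1'}\,\Omega.\tag{9}
$$
By Lemma 2, the right side is nonpositive when $\lambda\le\lambda_-$ and nonnegative when $\lambda\ge\gamma$.

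The function $D_1$ is increasing and vanishes at $0$. By (7) and conservation, we can choose $S>\|b(0)\|$ so that $\|b\|\ge S$ forces $\lambda\le\lambda_-$. The same facts give a constant $\beta_1$ with $\beta\ge\beta_1$ whenever $\|b\|=S$. On any excursion into $\{\|b\|\ge S\}$, (9) yields
$$
\tfrac12\|b\|^2\le\tfrac12S^2+\Psi(\varphi^{-1}(\lambda_-))-\Psi(\beta_1).
$$
Thus $b$ is bounded. By conservation so is $B$, and then (7) bounds $\beta$ from below.

On an excursion into $\{\lambda\ge\max(\gamma,\lambda(0))\}$, (9) shows that $\Psi(\beta)$ rises by at most $\frac12\sup_t\|b\|^2$. Now $D_1/D_1'\ge\lambda/n$. Also $\int^\infty d\beta/\varphi'=\infty$, by Cauchy–Schwarz and $\int\varphi'=1$. So $\Psi(\beta)\to\infty$ as $\beta\to\infty$, and $\beta$ is bounded above.

For a frozen gate, (7) and conservation already give boundedness. ∎

**Lemma 4.** *Suppose the critical points in $\mathcal W^-$ take finitely many loss values, and at each of them the Hessian is positive definite on $\mathcal W^\perp$. Let $\mathcal A$ be the set of points whose trajectory converges to one of them. Then $\mathcal W^-\subset\operatorname{int}\mathcal A$.*

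*Proof.* A point whose trajectory enters $\operatorname{int}\mathcal A$ lies in $\operatorname{int}\mathcal A$. By Lemma 3 it therefore suffices to treat the critical points. Suppose one of them is not interior, and choose such a point $z_*$ with the least loss $L_*$. Then every point of $\mathcal W$ with $L<L_*$ is interior.

Write $z^\perp$ for the component of $z$ normal to $\mathcal W$. The normal gradient vanishes on $\mathcal W$. So there is a closed ball $\mathcal U\subset\{L<L_0\}$ centered at $z_*$ on which (2) applies and $\langle z^\perp,\nabla L\rangle\ge c\|z^\perp\|^2$.

Take $z_k\to z_*$ with $z_k\notin\mathcal A$. A trajectory that stays in $\mathcal U$ converges to a critical point with $z^\perp=0$, so it starts in $\mathcal A$. Hence the trajectory of $z_k$ first meets $\partial\mathcal U$ at some point $z_k'$, and $\|(z_k')^\perp\|\le\|z_k^\perp\|\to0$. By (2), $\limsup_kL(z_k')<L_*$. A subsequence of $z_k'$ therefore tends to a point of $\mathcal W$ with $L<L_*$. That point is interior, which contradicts $z_k\notin\mathcal A$. ∎

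**Dynamics near the origin.** Fix $\beta_0=\beta(0)$. Dividing the vector field by $D_1(\lambda)>0$ does not change its orbits. By (3), the system becomes
$$
\dot\theta=J\theta+F(\theta,\beta),\qquad\dot\beta=F_0(\theta,\beta),\tag{10}
$$
where $J$ is the symmetric matrix with $\frac12\theta^\top J\theta=\langle\Lambda^2,sU+uv^\top\rangle$.

Put $c_1=\|\Lambda^2\|_F$ and $c_2=\|\Lambda^2\|$. On the $\xi$-block, $J$ has the simple eigenvalues $\pm c_1$ and is otherwise zero. On the $\zeta$-block its eigenvalues are $\pm\nu_j^2$, the largest being $c_2$. Let $e_+$ be a unit eigenvector for $c_1$, and write $\theta=pe_++\theta_\perp$ with $\theta_\perp\perp e_+$.

The map $F$ is cubic in $\theta$, and $F_0$ has terms of degrees two and four. Using evenness, there is $\Gamma$ such that, for $\|\theta\|\le1$ and $|\beta-\beta_0|\le2$,
$$
\|F_\xi\|\le\Gamma\|\theta\|^2\|\xi\|,\quad\|F_\zeta\|\le\Gamma\|\theta\|^2\|\zeta\|,\quad|F_0|\le\Gamma\|\theta\|^2,\quad\|D(F,F_0)\|\le\Gamma\|\theta\|.
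$$

Let $\delta=1/100$ and $R\ge3$. Take $\eta>0$ with $R\eta\le1$ and $\Gamma R^3\eta\le\delta c_2$. Given $0<\|\theta_\perp(0)\|<\eta$, define
$$
\varrho(t)=\|\theta_\perp(0)\|e^{c_2t},\qquad \varrho(T)=\eta,\qquad
\mathcal Q_t=\{\|\theta\|\le R\varrho(t),\ |\beta-\beta_0|\le1\}.
$$
The *truncated system* is (10) with $F$ and $F_0$ evaluated at the projection of the state onto the convex set $\mathcal Q_t$.

**Lemma 5.** *For the truncated system and $0\le t\le T$,*
$$
\|\theta_\perp(t)-e^{Jt}\theta_\perp(0)\|\le\delta\varrho(t),\qquad
|p(t)-e^{-c_1(T-t)}p(T)|\le\delta\varrho(t),\qquad|\beta(t)-\beta_0|\le\delta .
$$
*For fixed $\theta_\perp(0)$, the map $p(0)\mapsto e^{-c_1T}p(T)$ has all its difference quotients in $[\frac12,\frac32]$.*

*Proof.* The truncated $F$ has norm at most $\Gamma R^3\varrho^3$, and $\Gamma R^3\int_0^T\varrho^2\le\delta$. On $e_+^\perp$ we have $\|e^{Jt}\|\le e^{c_2t}$ for $t\ge0$. Variation of constants, forward for $\theta_\perp$ and backward for $p$, gives the first two bounds. Integrating $F_0$ gives the third.

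The truncated nonlinearity has Lipschitz constant $k(t)=\Gamma R\varrho(t)$, and $\int_0^Tk\le\delta$. Take two solutions whose initial values of $p$ differ by $\Delta$. By Grönwall's inequality, their distance at time $t$ is at most $|\Delta|\exp(c_1t+\int_0^tk)$. So the difference of their values of $e^{-c_1t}p(t)$ changes by at most $(e^\delta-1)|\Delta|$ on $[0,T]$. ∎

## B Proof of Theorem 1

For a frozen gate, delete $\beta$ from the arguments below. Lemma 2 is then not needed, so this also proves part 4.

**Part 1.** A critical point in $\mathcal W_1^-$ has $s\ne0$. By (3), $\nabla_UL=0$ gives $sU=D_1\tilde\Lambda^{-1}$, and then $\partial_\beta L=0$ gives $\mathcal E'(\lambda)=0$. So these critical points form exactly the set $\mathcal S$. They take finitely many loss values, because $\mathcal E$ is a nonconstant rational function.

At such a point, the Hessian in $\zeta$ is the form $\mathbb E\psi^2$. It is positive definite by Lemma 1, since $s\ne0$ and $U\ne0$. Lemma 4 gives $\mathcal W_1^-\subset\mathcal B$.

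**Part 2.** We first show that $\mathcal B$ contains a cone around $e_+$. Choose $\rho\le\frac12$ so small that $6\Gamma\rho^2<c_1-c_2$, $\Gamma\rho^2\le c_2$, and $L<L_0$ on the compact set
$$
\mathcal K=\{\zeta=0,\ |p|=\rho,\ \|\theta_\perp\|\le\rho/2,\ |\beta-\beta_0|\le2\}.
$$
The last condition can be met because $L\le L_0-\frac38D_1c_1\rho^2+O(\rho^4)$ on $\mathcal K$. By part 1 and compactness, there is $\epsilon\in(0,\frac12]$ such that the closed $\epsilon\rho$-neighborhood of $\mathcal K$ lies in $\mathcal B$.

In the region $0<|p|\le\rho$, $\|\theta_\perp\|\le|p|/2$, $|\beta-\beta_0|\le2$, system (10) satisfies
$$
\frac d{dt}\log|p|\ge c_1-2\Gamma\rho^2,\qquad\frac d{dt}\|\zeta\|\le(c_2+2\Gamma\rho^2)\|\zeta\|.
$$
On the side $\|\theta_\perp\|=|p|/2$, it also satisfies $\frac d{dt}\log\|\theta_\perp\|\le c_2+4\Gamma\rho^2$. So the flow crosses that side inward, $|p|$ grows at rate at least $c_2$, and $\|\zeta\|/|p|$ does not increase. Before $|p|$ reaches $\rho$, the variable $\beta$ moves by less than $2\Gamma\int p^2\le\Gamma\rho^2/c_2\le1$. It follows that
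$$
\mathcal C=\{0<|p|\le\rho,\ \|\theta_\perp\|\le\epsilon|p|,\ |\beta-\beta_0|\le1\}\subset\mathcal B .
$$

Now take $R=2(1+1/\epsilon)$, and take $\eta$ as in Lemma 5 with $R\eta\le\rho$. Consider an initial point outside $\mathcal B$ with $\|\theta(0)\|<\eta$ and $\theta_\perp(0)\ne0$. Its trajectory never enters $\mathcal C$. In particular $|p(0)|\le\|\theta_\perp(0)\|/\epsilon$, so it starts in the interior of $\mathcal Q_0$.

While $t\le T$ and the trajectory stays in $\mathcal Q_t$, it solves the truncated system. Then $\|\theta_\perp\|\le(1+\delta)\varrho$ and $|\beta-\beta_0|\le\delta$. Since $|p|\le\rho$ and the trajectory avoids $\mathcal C$, we also have $|p|\le\|\theta_\perp\|/\epsilon$. Hence $\|\theta\|<R\varrho$. The trajectory therefore stays in $\mathcal Q_t$ up to time $T$, and $|p(T)|\le R\eta$.

By Lemma 5, for fixed $\theta_\perp(0)$, all such values of $p(0)$ lie in an interval of length at most
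$$
4R\eta\,e^{-c_1T}=4R\eta\,\big(\|\theta_\perp(0)\|/\eta\big)^{\kappa}.
$$
The variable $p(0)\sim\mathcal N(0,\sigma^2)$ is independent of $\theta_\perp(0)$ and has density at most $1/\sigma$. So the failure probability is at most
$$
\mathbb P(\|\theta(0)\|\ge\eta)+4R\eta^{1-\kappa}\sigma^{-1}\,\mathbb E\|\theta_\perp(0)\|^\kappa=O(\sigma^\kappa+\sigma^{\kappa-1}).
$$
This proves part 2 for $\sigma\le1$. For $\sigma>1$ it is trivial.

**Part 3.** The first assertion follows from (3) and Theorem 2(1). Under Assumption 1, Theorem 2(2) shows that $\mathcal S$ is the curve $\{\lambda=\lambda^*,\ \zeta=0,\ sU=D_1\tilde\Lambda^{-1}\}$. By (3) it consists of global minima.

At a point of $\mathcal S$, the Hessian is the sum of three nonnegative forms, one for each term in the second expression in (3). Since $\mathcal E''(\lambda^*)>0$, a null direction has no $\beta$-component. By Lemma 1 it has no $\zeta$-component. By the middle term it preserves $sU$ to first order. So the kernel of the Hessian is the tangent line of $\mathcal S$.

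Taylor expansion normal to $\mathcal S$ now gives $\|\nabla L\|^2\ge c(L-\min L)$ near the limit point. The excess loss thus decays exponentially. By (2) with $\vartheta=\frac12$, so does the distance to the limit. ∎

## C Proof of Theorem 2 and Corollary 1

Part 1 follows from Lemma 2 and
$$
\mathcal E'=\sum_j\nu_j\frac{X'+a_jY'}{(X+a_jY)^2}.\tag{11}
$$

**Reduction of part 2 to convexity.** Let $N=X/Y\ge1$. By Lemma 2, $dN/d\lambda>0$ on $(0,\gamma]$, so we may use $N$ as the variable there. By (4),
$$
\mathcal E=D_4\tau-\frac{H(N)}{X},\qquad H(N)=\sum_j\frac{\nu_jN}{N+a_j},\qquad H_{NN}<0 .
$$
The derivative $d\mathcal E/dN$ equals $(HX_N-H_NX)/X^2$. Its numerator has derivative $HX_{NN}-H_{NN}X$. Therefore, if
$$
X_{NN}\ge0\qquad\text{for }0<\lambda<\gamma,\tag{12}
$$
then $\mathcal E'$ has at most one zero, and $\mathcal E''>0$ there. Part 1 supplies a zero. It remains to prove (12), a statement that no longer involves $\Lambda$.

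**A factorization in case (a).** Rescaling the labels multiplies $X$ by a constant and fixes $N$, so we take $\sigma_w=1$. Then $\pi_k=\gamma^{2k}$. With $\chi=\lambda\gamma$,
$$
q_j=\frac{\chi^j}{D_1},\qquad\bar q_j=\frac{\chi^j-\chi^{n+1}}{\chi(1-\chi^n)}.
$$
Define the inner product $[e,f]=\sum_{j=1}^n\gamma^{-2j}e_jf_j$. From (6),
$$
[q,q]=Y,\qquad[q,\bar q]=\tfrac12(X+Y),\qquad X=1+(1-\gamma^2)[\bar q,\bar q].
$$
Let $\mathcal D=[\bar q,\bar q]-[q,\bar q]^2/[q,q]$. Since $(X+Y)^2/(4Y)=X(N+1)^2/(4N)$, we obtain
$$
X=\frac{1+(1-\gamma^2)\mathcal D}{\Pi(N)},\qquad\Pi(N)=1-(1-\gamma^2)\frac{(N+1)^2}{4N}.\tag{13}
$$
Here $\Pi>0$, because $X>0$ and $\mathcal D\ge0$. For $N\ge1$ we have $\Pi'\le0$ and $\Pi''<0$. So $1/\Pi$ is increasing and has positive second derivative. A product of positive increasing convex functions is convex. It thus suffices to show that $\mathcal D$ is increasing and convex in $N$.

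For $i<j$,
$$
q_i\bar q_j-q_j\bar q_i=-\frac{\chi^n(\chi^i-\chi^j)}{(1-\chi^n)D_1}.
$$
Lagrange's identity, with the pairs grouped by $m=j-i$, gives $\mathcal D=\sum_{m=1}^{n-1}\mathcal D_m$, where
$$
\mathcal D_m=\gamma^{-2m}\,\frac{\chi^{2n}}{D_2}\Big(\frac{1-\chi^m}{1-\chi^n}\Big)^2\sum_{i=1}^{n-m}\mu^{2i}.\tag{14}
$$

**Two elementary bounds.** For $0<c<1$ and $r>0$, put
$$
f_c(r)=\frac{\sinh cr}{\sinh r},\qquad\omega_c=-\frac{f_c'}{f_c}=\coth r-c\coth cr .
$$
We claim that
$$
0<\omega_c(r)\le\frac r{1+r},\qquad0<\omega_c'(r)\le\frac5{15+3r^2}.\tag{15}
$$
Indeed, $\omega_c'=c^2/\sinh^2cr-1/\sinh^2r$ is positive, and $\omega_c(0^+)=0$. Next, $c\coth cr\ge1/r$, and
$$
\coth r=1+\frac2{e^{2r}-1}\le1+\frac1{r+r^2}.
$$
These give the upper bound on $\omega_c$.

For the last bound, $\omega_c'\le r^{-2}-\sinh^{-2}r$, so it suffices to show
$$
(15-2r^2)\frac{\sinh^2r}{r^2}\le15+3r^2 .
$$
Write $\sinh^2r/r^2=\sum_{k\ge0}h_kr^{2k}$. Then $h_0=1$, $h_1=\frac13$, and $h_k/h_{k-1}=4/((2k+1)(2k+2))\le\frac2{15}$ for $k\ge2$. The left side is thus $15+3r^2$ plus nonpositive terms, which proves (15).

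**Convexity of $\mathcal D$ in $N$.** Put $r=-n\log\lambda$ and $r_0=-n\log\gamma$, so that $r>r_0>0$. In this step, primes on $N$ and $\mathcal D$ denote derivatives in $r$. Grouping the double sum in (5) by $j=|k-l|$ gives
$$
N=1+2\sum_{j=1}^{n-1}\gamma^jf_{1-j/n}(r).
$$
By (15), $f_c''=(\omega_c^2-\omega_c')f_c\le\frac r{1+r}|f_c'|$. Hence
$$
N'<0,\qquad N''\le\frac r{1+r}|N'|.\tag{16}
$$

Let $S_k(t)=\sinh(kt)/\sinh t$, so that $\sum_{i=1}^ke^{-2it}=e^{-(k+1)t}S_k(t)$. Up to a positive factor independent of $r$, (14) reads
$$
\mathcal D_m\ \propto\ e^{-r}\,f_{m/n}\Big(\frac{r+r_0}2\Big)^2\,\frac{S_{n-m}((r-r_0)/n)}{S_n(r/n)}.
$$
Therefore $\ell=-\mathcal D_m'/\mathcal D_m$ equals
$$
\ell=1+\omega_{m/n}\Big(\frac{r+r_0}2\Big)+\frac1n\Big[(\log S_n)'\Big(\frac rn\Big)-(\log S_{n-m})'\Big(\frac{r-r_0}n\Big)\Big].
$$
Each $S_k$ is a sum of exponentials, so it is log-convex. Also, $(\log S_k)'(t)=k\coth kt-\coth t$ increases with $k$ for $t>0$. The bracket is thus nonnegative, and $\ell\ge1$.

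Now differentiate $\ell$, and drop the nonpositive term coming from $S_{n-m}$. Since $1/S_n(r/n)=f_{1/n}(r)$, (15) gives
$$
\ell'\le\tfrac12\omega_{m/n}'\Big(\frac{r+r_0}2\Big)+\omega_{1/n}'(r)\le\frac{10}{60+3r^2}+\frac5{15+3r^2}<\frac1{1+r}.
$$
The last inequality is equivalent to $r^4-5r^3+20r^2-50r+50>0$. This polynomial equals
$$
(r^2-\tfrac52r)^2+\big(\tfrac{55}4r^2-50r+50\big),
$$
and the second summand has negative discriminant.

It follows that $\mathcal D_m''=(\ell^2-\ell')\mathcal D_m\ge\frac r{1+r}\ell\mathcal D_m$. Summing over $m$,
$$
\mathcal D'<0,\qquad\mathcal D''\ge\frac r{1+r}|\mathcal D'|.\tag{17}
$$
By (16) and (17),
$$
\mathcal D_N=\frac{\mathcal D'}{N'}>0,\qquad
\mathcal D_{NN}=\frac{\mathcal D''|N'|-|\mathcal D'|N''}{|N'|^3}\ge0 .
$$
This proves (12) in case (a).

**Case (b).** Divide all the $\pi_k$ by $\sigma_e^2/(1-\gamma^2)$, and set $\pi_k=0$ for $k>n$. The resulting sequence depends only on $n$, $\gamma$ and $\sigma_w/\sigma_e$. It satisfies $\sum_kk^3|\pi_k-\gamma^{2k}|\to0$ as $n\to\infty$.

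Cancel the lowest powers of $\mu$ in (5). We see that $X$, $Y$ and $N$ converge in $C^2([0,\gamma])$, as functions of $\lambda$, to
$$
N_\infty=\frac{1+\lambda\gamma}{1-\lambda\gamma},\qquad Y_\infty=\frac{(1-\lambda\gamma)^2}{\gamma^2(1-\lambda^2)},\qquad X_\infty=N_\infty Y_\infty=\frac1{\Pi(N_\infty)}.\tag{18}
$$
On this compact interval, $dN_\infty/d\lambda\ge2\gamma$ and $(1/\Pi)''(N_\infty)>0$. So (12) holds for all $n$ beyond some $n_0(\gamma,\sigma_w/\sigma_e)$. This completes part 2.

**Part 3.** Take $d=4$ and $\Lambda=\operatorname{diag}(1,\iota,\iota,\iota)$. In this step, derivatives are taken in $\mu$. First insert the infinite sequence $\pi=(2,1,1,\dots)$ into (5). With $t=1-\mu$,
$$
X=\frac{1+t^2}{(1+t)^2},\qquad Y=\frac{t^2+t/(2-t)}{(1+t)^2}.
$$
As $\mu\to1$, we have $(X,Y,X',Y')\to(1,0,2,-\frac12)$. Fix $\mu_1<1$ at which $X'+2Y'>0$. As $\iota\to0$, (11) at $\mu_1$ tends to $(X'+2Y')/(X+2Y)^2$. Fix $\iota$ so small that $\mathcal E'(\mu_1)>0$.

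For this $\iota$, (11) tends to $\sum_j\nu_j(2-a_j/2)=-\tau/2$ as $\mu\to1$. So $\mathcal E'(\mu_2)<0$ for some $\mu_2\in(\mu_1,1)$. Both strict signs persist when the sequence is truncated at a large $n$.

Finally take $\sigma_e=1/\gamma$ and $\sigma_w=\gamma^{-n-1}$. Then $(\pi_1,\dots,\pi_n)\to(2,1,\dots,1)$ as $\gamma\to0$. For small $\gamma$, part 1 shows that $\mathcal E'$ takes the signs $-,+,-,+$ in this order. Hence $\mathcal E$ has two local minima. ∎

**Proof of Corollary 1.** Put $a=d+1$. Since $D_4\to\sigma_e^2/(1-\gamma^2)$, (4) and (18) show that, uniformly on $[0,\gamma]$,
$$
\frac{\mathcal E(\lambda)}{dD_4}\to1-\frac{\gamma^2(1-\lambda^2)}{(1-\lambda\gamma)\big(1+\lambda\gamma+a(1-\lambda\gamma)\big)}.
$$
The limit has a unique minimizer, characterized by $a(\gamma-\lambda)(1-\lambda\gamma)=\lambda(1-\gamma^2)$. This is the stated equation, and substitution gives the stated error. At $\lambda=1$, $D_1$ stays bounded while $D_2\ge n\sigma_e^2$. Thus $Y\to\infty$ and $\mathcal E(1)/(dD_4)\to1$. ∎

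## D Proof of Theorem 3

**The subspace $\mathcal W_2$ attracts.** On $\mathcal W_2$, put $\tilde u=(\tilde\Lambda\Lambda)^{1/2}u$, $\tilde v=\Lambda^{1/2}v$ and $A=D_1\tilde\Lambda^{-1/2}\Lambda$. Then
$$
L=L_0-\tilde u^\top A\tilde v+\tfrac12\|\tilde u\|^2\|\tilde v\|^2 .
$$
At a critical point in $\mathcal W_2^-$, the vectors $\tilde u,\tilde v$ form a singular pair of $A\succ0$, with singular value $\|\tilde u\|\|\tilde v\|$. The squared eigenvalues $\nu_j/(X+a_jY)$ of $A$ increase strictly with $\nu_j$. Hence
$$
uv^\top=D_1\tilde\Lambda^{-1}ee^\top
$$
for a unit eigenvector $e$ of $\Lambda$, with eigenvalue $\nu_j$ say. By (8), $X'+a_jY'=0$. So there are finitely many critical values, and $\lambda<\gamma$ by Lemma 2. These points are suboptimal by (3), since $M$ has rank one.

By (3), the Hessian in $\xi$ at such a point is the form
$$
\mathbb E\psi^2-2sD_1\langle\Lambda^2-\nu_j^2ee^\top,U_{\rm sym}\rangle,\qquad U_{\rm sym}=\tfrac12(U+U^\top).\tag{19}
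$$
In the following estimates, $c>0$ depends only on $\Lambda$, and $\gamma\le\frac12$.

Apart from $(u^\top x)(x^\top Ux)$, every term of $\psi$ is linear in the query $x$. The $L^2$-distance from the linear forms is a norm on cubic forms, and a product of nonzero polynomials is nonzero. By compactness,
$$
\mathbb E\psi^2\ge c\|u\|^2\|U_{\rm sym}\|_F^2 .
$$
Next, independence of the inputs and the $w_i$, together with Jensen's inequality, gives
$$
\mathbb E\operatorname{Var}(h\mid x_1,\dots,x_n)\ge\operatorname{Var}\mathbb E[h\mid w_1,\dots,w_n]
=2\operatorname{tr}(\Lambda^2)\sum_{k,l}\lambda^{k+l}\gamma^{2|k-l|}\ge c\lambda^2 .
$$
Hence $\mathbb E\psi^2\ge c\lambda^2s^2\|v\|^2$.

Since $D_2+D_3\le4\lambda^2$, we have $\|u\|\|v\|\ge cD_1/\lambda^2$. The geometric mean of the two lower bounds therefore gives
$$
\mathbb E\psi^2\ge\frac c\lambda\,D_1|s|\,\|U_{\rm sym}\|_F .
$$
Because $\lambda<\gamma$, the form (19) is at least $\frac12\mathbb E\psi^2$ once $\gamma\le\gamma_0(\Lambda)$. By Lemma 1 it is then positive definite. Lemma 4 now shows that $\mathcal W_2^-$ lies in an open set $\mathcal O$ of points that converge to suboptimal critical points.

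**The probability of reaching $\mathcal O$.** Use Lemma 5 with $R=3$. Take $\eta$ so small that $L<L_0$ on the compact set
$$
\mathcal Z=\{\xi=0,\ \|\zeta\|\le2\eta,\ \zeta^\top J\zeta\ge c_2\eta^2/2,\ |\beta-\beta_0|\le1\}.
$$
Choose $\epsilon\in(0,\frac12]$ so that the closed $3\epsilon\eta$-neighborhood of $\mathcal Z$ lies in $\mathcal O$. Let $\sigma\le\epsilon\eta/2$.

Let $\zeta_+$ be a unit eigenvector of $J$ with eigenvalue $c_2$. The event
$$
\sigma\le\|\theta_\perp(0)\|\le2\sigma,\qquad\langle\theta_\perp(0),\zeta_+\rangle\ge0.9\,\|\theta_\perp(0)\|
$$
has a positive probability that does not depend on $\sigma$. Condition on such a $\theta_\perp(0)$.

Let $I$ be the set of values $p(0)$ for which the truncated system has $|p(T)|\le\epsilon\eta$. By Lemma 5, $I$ is an interval of length at least
$$
\epsilon\eta\,e^{-c_1T}\ge\epsilon\eta\,(\sigma/\eta)^\kappa .
$$
For $p(0)\in I$, the same lemma gives $|p(t)|\le(\epsilon+\delta)\varrho(t)$ and $\|\theta_\perp(t)\|\le(1+\delta)\varrho(t)$. So the truncation is inactive, and $I\subset[-2\sigma,2\sigma]$.

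Lemma 5 also gives $\|\zeta(T)\|\le1.01\eta$ and $\langle\zeta(T),\zeta_+\rangle\ge0.89\eta$. Therefore
$$
\zeta(T)^\top J\zeta(T)\ge c_2\big(2\cdot0.89^2-1.01^2\big)\eta^2\ge c_2\eta^2/2 .
$$

It remains to bound $\Xi=\sup_{t\le T}\|\xi(t)\|$. On the part of the $\xi$-block orthogonal to $e_+$, the matrix $J$ is negative semidefinite. Also $\int_0^T\|F_\xi\|\le\delta\Xi$. Integrating that part forward and $p$ backward gives
$$
\Xi\le(2\sigma+\delta\Xi)+(\epsilon\eta+\delta\Xi),
$$
so $\Xi\le3\epsilon\eta$. The state at time $T$ thus lies in $\mathcal O$.

On $I$, the density of $p(0)$ is at least a constant multiple of $1/\sigma$. The flow therefore reaches $\mathcal O$ with probability at least a constant multiple of $\sigma^{\kappa-1}$. ∎
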